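# What Ex-Ante Efficiency Adjustments Can and Cannot Fix

Claude

*Autonomous unpublished manuscript*

**Abstract.** When marginalized students have lower priority than advantaged students at every school, no Pareto improvement over Deferred Acceptance (DA) changes any school's composition. We show that this invariance fails if ties are broken by lottery and the improvement is made before the draw, in the sense of first-order stochastic dominance. We then determine by how much it can fail.

Consider the schools that enroll at least $V$ marginalized students on average. The supremum, over all problems, of the fraction of advantaged students that an improvement can add to these schools is $1/2$ if lottery draws may be correlated across students. It is $(2+o(1))\ln V/V$ if draws are independent, and $\Theta(1/V)$ if a single uniform lottery is the only criterion within each group. With independent draws and groups of comparable size, the attainable reduction in the expected dissimilarity index vanishes as the average school grows, however many schools there are.

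**Keywords:** school choice, segregation, tie-breaking, ordinal efficiency.

**JEL classification:** C78, D47.

## 1. Introduction

Can a school district that uses Deferred Acceptance (DA) reduce segregation without harming any student? Ortega, Ziegler, Arribillaga and Zhao (2025) give a negative answer. If marginalized students rank below advantaged students at every school, then each school admits the same number of students from each group in every matching that Pareto-dominates DA.

Their theorem takes strict priorities as given. In practice, strict priorities usually come from a lottery, so the theorem describes a district that improves on DA *after* the draw. The district could instead act *before* the draw, by offering every student admission odds that stochastically dominate her odds under DA. This is a larger class of reforms, and nobody objects to them at the time they are adopted. We ask whether they can change who attends school with whom.

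**A Motivating Example.** In Table 1, students $i_1,\dots,i_4$ are advantaged and $i_5$ is marginalized. School $s_1$ has two seats and the other schools have one. A single uniform lottery orders the advantaged students, and $i_5$ comes last.

*Table 1. Probabilities of admission to $(s_1,s_2,s_3,s_4)$.*

| Students | Preferences | DA | Adjusted |
|---|---|---|---|
| $i_1,i_2$ | $s_1,s_2,s_3,s_4$ | $(\frac12,\frac5{12},\frac1{12},0)$ | $(\frac12,\frac12,0,0)$ |
| $i_3,i_4$ | $s_1,s_3,s_4,s_2$ | $(\frac12,0,\frac5{12},\frac1{12})$ | $(\frac12,0,\frac5{12},\frac1{12})$ |
| $i_5$ | $s_3,s_2,s_4,s_1$ | $(0,\frac16,0,\frac56)$ | $(0,0,\frac16,\frac56)$ |

After every draw, DA is Pareto-efficient and $s_3$ admits an advantaged student. Yet the last column stochastically dominates DA, and it gives $s_3$ to the marginalized student with probability $1/6$.

The improvement is a trade across draws. When $i_1$ and $i_2$ both win a seat at $s_1$, school $s_2$ is left to $i_5$, who would prefer $s_3$. When both lose, one of them ends up at $s_3$ and would prefer $s_2$. The two parties to the trade never hold these seats in the same matching, so no adjustment made after the draw can find it.

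**How Much Can Change?** Trades across draws need a school that is sometimes filled by advantaged students and sometimes has room to spare. Their scope therefore depends on the lottery. Theorem 1 finds the largest fraction of advantaged students that can be added to schools enrolling at least $V$ marginalized students on average. Theorem 2 finds the largest total change in advantaged enrollment when there are $a$ advantaged students per school.

*Table 2. Largest change, as a fraction of all advantaged students. Rates are for large $V$ and $a$.*

| Lottery within groups | Added to schools with at least $V$ marginalized students | Total change |
|---|---|---|
| None (Ortega et al., 2025) | $0$ | $0$ |
| One uniform order, no other priorities | $\Theta(1/V)$ | $\Theta(1/\sqrt a)$ |
| Independent draws, any priorities | $(2+o(1))\ln V/V$ | $\Theta(\sqrt{\ln a/a})$ |
| Correlated draws | $1/2$ | $1/2-o(1)$ |

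The third row covers single and multiple tie-breaking. In that case the preservation of segregation survives approximately when schools are large, but the error is larger than the square-root rate that sampling noise suggests. The reason is that priorities can turn a rare, small overflow at one school into a long chain of rejections.

## 2. Related Literature

**Ex-Ante Improvements.** Bogomolnaia and Moulin (2001) show that random serial dictatorship can be stochastically dominated, and our motivating example relies on the same kind of trade. Erdil (2014) shows that random tie-breaking can waste seats ex ante. Basteck and Ehlers (2026) study how small this waste can be for strategy-proof mechanisms. Kesten and Ünver (2015) design school choice lotteries in which probability shares are traded, and Aziz, Biró, Csáji and Demeulemeester (2026) compute ex-post stable lotteries that stochastically dominate DA. Our upper bounds cover every lottery that dominates DA, stable or not.

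**Large Markets.** Che and Kojima (2010) prove that the ex-ante inefficiency of random serial dictatorship vanishes when a fixed set of objects is available in many copies. The closest finite-market result is by Vijaykumar (2021), who shows that the cutoffs of random serial dictatorship concentrate for arbitrary preferences and any number of schools. Proposition 4 is in the same spirit. Schwartz and Song (2021) obtain concentration for statistics of stable matchings when schools' rankings have limited heterogeneity. Proposition 3 concerns enrollments only, but allows any priorities and controls all schools jointly.

**Segregation.** The two-group model and the question of composition come from Ortega et al. (2025). Ashlagi and Shi (2014) correlate assignments in order to keep neighbors together. They hold admission probabilities fixed, so expected compositions do not change.

**Our Contribution.** To our knowledge, the effect of ex-ante Pareto improvements on school composition has not been bounded before. We give upper bounds that hold in every finite problem, and constructions that match them. For correlated and for independent lotteries, Theorem 1 also finds the leading constant.

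## 3. Model

We use the model of Abdulkadiroğlu and Sönmez (2003) with random priorities. There is a finite set $I$ of students and a set $S$ of $n$ schools with quotas $q_s$. A null school $s_\emptyset$ has unlimited capacity, and $\bar S=S\cup\{s_\emptyset\}$. Student $i$ has a fixed strict preference $\succ_i$ over $\bar S$. When we give a preference as a list, the null school comes directly after the listed schools.

Students are divided into *advantaged* students $Y$ and *marginalized* students $Z$, where $Z$ may be empty. We write $m=|Y|\ge1$. A *lottery* is a distribution over profiles of strict priorities in which every school ranks all of $Y$ above all of $Z$. We distinguish three nested special cases.

- A lottery is *independent* if each student $i$ has a random score vector $\sigma_i\in\mathbb R^S$, these vectors are independent across students, and each school orders each group by score. Equal scores are resolved by a fixed order of names.
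- A lottery is *ordinary* if schools have fixed weak priorities and ties are broken by uniform lottery numbers. There may be one number per student, or an independent number for each student and school.
- A lottery is *pure* if, within each group, all schools use the same uniformly random order.

After the draw, student-proposing DA (Gale and Shapley, 1962) assigns student $i$ to $\mathtt{DA}_i$. She *desires* $s$ if $s\succ_i\mathtt{DA}_i$. Let $x_{is}=\Pr(\mathtt{DA}_i=s)$. We write $x_i(R)$ for her probability of a school in $R$, and $x_i(\succ s)$ for her probability of a school she prefers to $s$.

An *ex-ante adjustment* is a nonnegative matrix $x'$, indexed by $I\times\bar S$, whose rows sum to one, whose columns respect the quotas, and which satisfies
$$x'_i(\succ s)\ge x_i(\succ s)\qquad\text{for all } i\in I,\ s\in\bar S .$$
By the Birkhoff–von Neumann theorem, each such matrix is implemented by some distribution over matchings.

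Let $N_s$ be the number of advantaged students at $s$ under DA, and let $z_s$ be the expected number of marginalized students there. School $s\in S$ is *closed* if $N_s=q_s$. Put
$$p_s=\Pr(N_s=q_s),\qquad v_s=q_s-\mathbb EN_s,\qquad g_s=\sum_{i\in Y}(x'_{is}-x_{is}).$$
Thus $g_s$, which we also define for the null school, is the net gain of advantaged students. Feasibility gives $z_s\le v_s$ and $g_s\le v_s$ for $s\in S$.

For a class $\mathcal L$ of lotteries, define
$$\operatorname{Mix}(\mathcal L;V)=\sup\ \frac1m\sum_{s\in S:\ z_s\ge V}g_s^+ .$$
The supremum is over problems of all sizes with a lottery in $\mathcal L$, and over all their ex-ante adjustments. The *turnover* of an adjustment is
$$\tau=\frac1{2m}\sum_{s\in\bar S}|g_s|=\frac1m\sum_{s\in\bar S}g_s^+ .$$

### 3.1 Preliminary, Known Results

Marginalized students never cause the rejection of an advantaged student. The assignment of $Y$ is therefore the one obtained by running DA on $Y$ alone. In particular, an advantaged student can desire a school only if it is closed. Nobody desires the null school.

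The next two lemmas concern a fixed profile of strict priorities.

**Lemma 1** (Ortega et al., 2025, Theorem 1). *Every matching that weakly Pareto-dominates DA gives each school the same number of advantaged students, and of marginalized students, as DA.*

Hence $g_s=0$ for any adjustment made after the draw.

**Lemma 2** (Gale and Sotomayor, 1985; Crawford, 1991). *Adding a student makes every other student weakly worse off under DA. Consequently, it raises enrollment at one school in $\bar S$ by one and leaves all other enrollments unchanged.*

To see the consequence, note that a school's enrollment is the smaller of its quota and its number of applicants. No school loses an applicant, and total enrollment rises by one.

## 4. Results

### 4.1 Bounds

We begin with two bounds that hold for every lottery. The first says that rarely desired schools gain few advantaged students, however many such schools there are.

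**Proposition 1.** *Suppose that each advantaged student desires each school in $R\subseteq\bar S$ with probability at most $p$. Then every ex-ante adjustment satisfies $\sum_{s\in R}g_s^+\le pm$. In particular, $g_{s_\emptyset}\le0$.*

*Proof.* Discard from $R$ the schools with $g_s\le 0$, and assume that some remain. Fix $i\in Y$ and let $r$ be her favorite school in $R$. Then
$$x'_i(R)\le1-x'_i(\succ r)\le 1-x_i(\succ r)=x_{ir}+\Pr(i\text{ desires }r)\le x_i(R)+p .$$
Sum over $i\in Y$. ∎

**Proposition 2.** *For every lottery, every ex-ante adjustment has $\tau\le1/2$.*

*Proof.* For $i\in Y$ and $s\in S$, let $u_{is}$ be the probability that $\mathtt{DA}_i=s$ and $s$ is not closed. Then $\mathbb EN_s=p_sq_s+\sum_{i\in Y}u_{is}$. Since $q_s\ge\sum_{i\in Y}x'_{is}$,
$$g_s\le\sum_{i\in Y}\big[(1-p_s)x'_{is}-u_{is}\big].$$
When $s$ is not closed, $i$ receives $s$ or a better school. Therefore
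$$1-p_s\le x_i(\succ s)+u_{is}\le x'_i(\succ s)+u_{is}.$$
Using $x'_{is}\le1$, we obtain $g_s^+\le\sum_{i\in Y}x'_{is}\,x'_i(\succ s)$.

For fixed $i$, the sum $\sum_{s\in\bar S}x'_{is}\,x'_i(\succ s)$ is the probability that the second of two independent draws from $x'_i$ is strictly better than the first. This is at most $1/2$. ∎

**Independent Lotteries.** By Proposition 1, it remains to show that few schools can have a large $v_s$ and still close with appreciable probability. A bounded-differences inequality would allow each school a fluctuation of order $\sqrt m$, which is useless when there are many schools. We instead compare all schools with one slightly larger market. The argument combines the sprinkling idea from random graph theory with Bennett's (1962) bound on exponential moments.

A *party* of student $i\in Y$ is a finite, possibly empty, list of score vectors. Each represents a copy of $i$ with her preferences. The copies take her place in the order of names, in the order of the list. For a profile of parties $P=(P_1,\dots,P_m)$, let $N_s(P)$ be the enrollment at $s$ when DA is run on all their members.

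Call a real function $f$ of one party *admissible* if adding a member raises $f$ by an amount in $[0,1]$. By Lemma 2, $N_s$ is admissible in each party.

**Lemma 3.** *Let $\lambda>0$, and let $P_1,\dots,P_m,Q_1,\dots,Q_m$ be independent random parties of bounded size. Suppose that*
$$\ln\mathbb Ee^{\lambda f(P_i)}\le\lambda\,\mathbb Ef(Q_i)$$
*for every $i$ and every admissible $f$. Then $\ln\mathbb Ee^{\lambda N_s(P)}\le\lambda\,\mathbb EN_s(Q)$ for every $s\in\bar S$.*

*Proof.* For $0\le k\le m$, let
$$\phi_k=\mathbb E\big[N_s(Q_1,\dots,Q_k,P_{k+1},\dots,P_m)\mid P_{k+1},\dots,P_m\big].$$
Take $k\ge1$ and fix $P_{k+1},\dots,P_m$. The function
$$f(\cdot)=\mathbb EN_s(Q_1,\dots,Q_{k-1},\,\cdot\,,P_{k+1},\dots,P_m)$$
is an average of admissible functions, so it is admissible. Moreover, $\phi_{k-1}=f(P_k)$ and $\phi_k=\mathbb Ef(Q_k)$.

Applying the hypothesis and averaging over the fixed parties gives $\mathbb Ee^{\lambda\phi_{k-1}}\le\mathbb Ee^{\lambda\phi_k}$. The lemma follows because $\phi_0=N_s(P)$ and $\phi_m=\mathbb EN_s(Q)$. ∎

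Write $\psi(\lambda)=e^\lambda-1-\lambda$.

**Proposition 3.** *For every independent lottery and every $\lambda\in(0,1]$,*
$$\sum_{s\in\bar S}\ln\mathbb Ee^{\lambda(N_s-\mathbb EN_s)}\le m\,\psi(\lambda).\tag{1}$$
*Consequently $\sum_{s\in\bar S}\operatorname{Var}N_s\le m$. Moreover, if $p_s\ge p>0$ for all $s\in R\subseteq S$, then*
$$\lambda\sum_{s\in R}v_s\le|R|\ln(1/p)+m\,\psi(\lambda).\tag{2}$$

*Proof.* Let $\delta=\psi(\lambda)/\lambda$, which is at most $e-2<1$. Let $P_i$ consist of one draw of $i$'s score vector. Let $Q_i$ consist of one draw with probability $1-\delta$, and of two independent draws with probability $\delta$.

Take an admissible $f$, put $X=f(P_i)$, and let $X'$ be an independent copy of $X$. The values of $X$ lie in an interval of length one. Since $f$ is monotone,
$$\mathbb Ef(Q_i)\ge(1-\delta)\mathbb EX+\delta\,\mathbb E\max(X,X')=\mathbb EX+\tfrac\delta2\,\mathbb E|X-X'|\ge\mathbb EX+\delta\operatorname{Var}X .$$
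On the other hand, $e^{\lambda u}\le1+\lambda u+\psi(\lambda)u^2$ for $|u|\le1$. Hence
$$\ln\mathbb Ee^{\lambda X}\le\lambda\,\mathbb EX+\psi(\lambda)\operatorname{Var}X\le\lambda\,\mathbb Ef(Q_i).$$

By Lemma 3, the term for $s$ in (1) is at most $\lambda(\mathbb EN_s(Q)-\mathbb EN_s)$. The market $Q$ is the same for every school, and it has $(1+\delta)m$ students in expectation. Summing over $\bar S$ gives $\lambda\delta m=m\psi(\lambda)$, which proves (1).

The variance bound follows on dividing by $\lambda^2/2$ and letting $\lambda\to0$. For (2), every term in (1) is nonnegative by Jensen's inequality, and the term for $s\in R$ is at least $\ln(p_se^{\lambda v_s})$. ∎

The right side of (1) is the centered cumulant generating function of one Poisson variable with mean $m$. All schools together must share this allowance.

**Pure Lotteries.** Without other priorities, there is a stronger bound for each student separately.

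**Proposition 4.** *Under a pure lottery, each advantaged student desires a school $s\in S$ with $v_s>0$ with probability at most $1/(2v_s)$.*

*Proof.* Give the advantaged students independent uniform arrival times in $[0,1]$. DA coincides with serial dictatorship in order of arrival. Condition on student $i$ arriving at time $\xi\in(0,1)$. She desires $s$ only if earlier students have filled it. Each other advantaged student is earlier independently with probability $\xi$, and the earlier students come in uniformly random order.

Apply Lemma 3 to $Y\setminus\{i\}$ with $\lambda=2(1-\xi)$. Let $Q_j$ have one member, whose score is uniform and common to all schools. Let $P_j$ have one such member with probability $\xi$ and be empty otherwise.

Comparing power series gives $e^\lambda-1\le\lambda/(1-\lambda/2)=\lambda/\xi$. For an admissible $f$, normalized to vanish on the empty party, convexity then gives
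$$\mathbb Ee^{\lambda f(P_j)}\le1+\xi(e^\lambda-1)\,\mathbb Ef(Q_j)\le e^{\lambda\mathbb Ef(Q_j)} .$$
So Lemma 3 applies. Also $\mathbb EN_s(Q)\le\mathbb EN_s$ by Lemma 2. Markov's inequality shows that $s$ is full at time $\xi$ with probability at most $e^{-\lambda v_s}$. Finally,
$$\int_0^1e^{-2(1-\xi)v_s}\,d\xi\le\frac1{2v_s}.\qquad∎$$

### 4.2 Problems That Attain the Bounds

All our constructions use the trade from the motivating example. Suppose that advantaged students who prefer $r$ to $t$ hold total probability at least $z_r$ at $t$. Suppose also that every marginalized student who may be assigned to $r$ prefers $t$. The two groups can then exchange $z_r$ units of probability. This *swap* is an ex-ante adjustment with $g_r=z_r$. Swaps on disjoint pairs of schools can be combined.

**Proposition 5.** *For every integer $K\ge2$ and every $V>0$, there is a problem with an ex-ante adjustment such that*
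$$\frac1m\sum_{s\in S:\,z_s\ge V}g_s^+=\frac{K-1}{2K}.$$
*The number of schools depends only on $K$.*

*Proof.* The lottery draws a uniform state $\omega\in\Omega=\{1,\dots,K\}$. Let $w$ be a large multiple of $K$. For each ordering of $\Omega$ there are $w$ advantaged students, so $m=wK!$.

An ordering has tails $\Omega=A_1\supset A_2\supset\dots\supset A_K$, where $A_j$ omits its first $j-1$ elements. In state $\omega$, a student *owns* the tail of her ordering that begins with $\omega$. A set $A$ of size $k$ that contains $\omega$ has $c_A=w(K-k)!(k-1)!$ owners.

For each nonempty $A\subseteq\Omega$, put $p_A=|A|/K$. Create a school $r_A$ with $p_Ac_A$ seats and a school $t_A$ with $(1-p_A)c_A$ seats, omitting $t_\Omega$. An advantaged student lists
$$r_{A_1},\ r_{A_2},\ t_{A_2},\ \dots,\ r_{A_K},\ t_{A_K}.$$
In each state, the owners of $A$ have the highest priority at $r_A$ and $t_A$. For each $A\ne\Omega$, there are also $c_A$ marginalized students who list $t_A,r_A$.

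Fix $\omega$. The schools indexed by $A$ have $c_A$ seats together, so they cannot all reject an owner of $A$. Each advantaged student is therefore assigned to a school whose index contains the set she owns. In particular, that index contains $\omega$.

The schools whose index contains $\omega$ have $\sum_{A\ni\omega}c_A=m$ seats. So advantaged students fill exactly these schools, and marginalized students fill the others.

It follows that, for $A\neq\Omega$, marginalized students hold probability $(1-p_A)p_Ac_A$ at $r_A$, and advantaged students hold the same amount at $t_A$. This amount is at least $V$ when $w$ is large. Performing all the swaps yields a total gain of
$$\sum_{k=1}^{K-1}\binom Kk w(K-k)!(k-1)!\,\frac kK\Big(1-\frac kK\Big)=\frac mK\sum_{k=1}^{K-1}\Big(1-\frac kK\Big)=m\,\frac{K-1}{2K}.\qquad∎$$

The next constructions use a hypergeometric variable. Let $M$ be even, and choose $M$ students uniformly from two types with $M$ students each. The number $H$ chosen from the first type is symmetric about $M/2$ and has variance $M^2/(8M-4)$. Stirling's formula gives, uniformly for integers $|j|\le M^{0.6}$,
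$$\Pr\Big(H=\frac M2+j\Big)=\binom M{M/2+j}^2\Big/\binom{2M}M=(1+o(1))\frac{2}{\sqrt{\pi M}}\,e^{-4j^2/M}.\tag{3}$$

**Proposition 6.** *For every integer $k\ge1$, there is a problem with a pure lottery, four schools and $m=4k$, in which some school $r$ and some ex-ante adjustment satisfy $g_r=z_r=(1+o(1))\sqrt{k/(8\pi)}$ as $k\to\infty$.*

*Proof.* Replicate every student and every seat in Table 1 $k$ times. Let $H$ be the number of copies of $i_1,i_2$ rejected by $s_1$. It has the distribution above with $M=2k$.

If $H>k$, then $H-k$ of these students are assigned to $s_3$ and prefer $s_2$. If $H<k$, then $k-H$ marginalized students are assigned to $s_2$ and prefer $s_3$. By symmetry, $\mathbb E(H-k)^+=\mathbb E(k-H)^+=z_{s_2}$, so the swap applies with $r=s_2$ and $t=s_3$.

By (3), $(H-k)/\sqrt{k/4}$ is asymptotically standard normal. Its second moment is bounded, so $z_{s_2}\sim\sqrt{k/4}/\sqrt{2\pi}$. ∎

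To obtain the extra logarithm, we need a school that rarely closes but is desired by very many students when it does. We use a rejection cycle of the kind behind DA's inefficiency in Ergin (2002) and Kesten (2010).

Start with a *source*: a set of schools and the advantaged students who list them. Designate some of these students as *entrants*. An *amplifier* adds four schools: a buffer with $b$ seats, a school $r$ with $c$ seats, and schools $t,t'$ with $L$ seats each. Preferences are as follows.

- Entrants list their source schools, then the buffer, then $r,t$.
- There are $L$ new advantaged *residents of $t$*, who list $t,r,t'$.
- There are $L$ new advantaged *residents of $t'$*, who list $t',r,t$.
- There are $c$ marginalized students, who list $t,r$.

School $r$ ranks entrants first. School $t$ ranks residents of $t'$ first, then entrants, then its own residents. School $t'$ ranks residents of $t$ first, then its own residents. Priorities at the four schools are otherwise arbitrary within groups, and are strict and deterministic.

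The amplifier does not affect the source. Let $T$ be the number of entrants rejected by both the source and the buffer, and let $\rho=\Pr(T>c)$.

**Lemma 4.** *If $L\rho\ge c\ge1$, then there is a swap with $g_r=z_r=\mathbb E(c-T)^+$.*

*Proof.* If $T\le c$, all residents keep their first choices, and $r$ admits $T$ entrants and $c-T$ marginalized students.

If $T>c$, then $r$ ends up filled by entrants, and $T-c\ge1$ entrants apply to $t$. Let $A$ be the number of its own residents that $t$ rejects. They move on to $t'$, which therefore rejects $A$ of its own residents. These in turn move on to $t$. Hence
$$A=\min\{L,\ A+T-c\},$$
which forces $A=L$. Every resident of $t'$ is then assigned to $t$ and prefers $r$.

So $z_r=\mathbb E(c-T)^+\le c$, while the residents of $t'$ hold probability $L\rho\ge c$ at $t$. The swap applies. ∎

**Proposition 7.** *Fix $\gamma\in(0,1)$ and an integer $K\ge2$. For all large $V$, there are problems and ex-ante adjustments with the following properties, where $o(1)$ refers to $V\to\infty$.*

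*(a) The lottery is ordinary, with either single or multiple tie-breaking. There are nine schools, two of which satisfy $g_s=z_s\ge V$, and*
$$m=(1+o(1))\frac{8V^2}{\gamma\ln V}.$$

*(b) The lottery is independent, $K$ schools satisfy $g_s=z_s\ge V$, and*
$$m=(1+o(1))\frac{KV^2}{2\gamma(1-1/K)\ln V}.$$

*Proof.* In each case we choose an integer $M=\Theta(V^2/\ln V)$ and put $c=\lceil V+\sqrt M\rceil\sim V$. We attach amplifiers to disjoint sets of entrants so that each satisfies
$$\mathbb ET\le\sqrt M\qquad\text{and}\qquad\rho\ge V^{-\gamma-o(1)}.\tag{4}$$
Taking $L=\lceil c/\rho\rceil$, Lemma 4 then gives $g_r=z_r\ge c-\mathbb ET\ge V$. Moreover, $L\le V^{1+\gamma+o(1)}=o(M)$, so the residents are a negligible part of the population. It remains to construct the sources.

(a) Choose an even $M\sim4V^2/(\gamma\ln V)$. The source is one school with $M$ seats and $2M$ applicants, all tied. Half are entrants of one amplifier and half of another. Each buffer has $M/2$ seats.

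Then $T=(H-M/2)^+$, where $H$ is the hypergeometric variable above. Its variance gives $\mathbb ET\le\sqrt M$. Summing (3) over $c<j\le c+\sqrt M$ gives, for large $V$,
$$\rho\ge e^{-4(c+\sqrt M)^2/M}=V^{-\gamma-o(1)}.$$
So (4) holds, and $m=(2+o(1))M$.

(b) Choose $M\sim V^2/(2\gamma(1-1/K)\ln V)$ and put $w=\lceil M^{2/3}\rceil$. The source has schools $h_1,\dots,h_K$, each with $M+w$ seats.

There are $KM$ *ticket holders*, who list $h_1,\dots,h_K$. Each independently draws a ticket for one of these schools, uniformly at random. Her score is $2$ at that school and $0$ at the others. For each $j$, there are also $2w$ entrants of amplifier $j$. Their only source school is $h_j$, where their score is $1$. Each buffer has $w$ seats.

Let $H_j$ be the number of tickets for $h_j$. It is binomial with mean $M$ and variance $M(1-1/K)$. Let $G$ be the event that $|H_j-M|\le w$ for all $j$. By Chernoff's bound, $\Pr(G^c)\le2Ke^{-M^{1/3}/3}$.

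We claim that on $G$, school $h_j$ admits all students with a ticket for it and fills its other seats with entrants. Suppose this holds for the schools before $h_j$. Then all $H_j\le M+w$ of these students apply to $h_j$. Together with the entrants they number $H_j+2w\ge M+w$, so nobody with score $0$ is admitted. This proves the claim by induction.

On $G$, school $h_j$ thus rejects $H_j-M+w$ entrants, and amplifier $j$ has $T=(H_j-M)^+$. Since always $T\le w$, we get $\mathbb ET\le\sqrt M/2+o(1)$.

Finally, $c/\sqrt M\to\infty$ and $c=o(M^{2/3})$. In this range the binomial tail is asymptotic to the normal tail (Feller, 1968, Section VII.6). Hence
$$\rho\ge\Pr(H_j>M+c)-\Pr(G^c)=\exp\Big(-\frac{(1+o(1))\,c^2}{2M(1-1/K)}\Big)=V^{-\gamma+o(1)}.$$
So (4) holds, and $m=(K+o(1))M$. ∎

The swaps in Proposition 7 connect highly segregated schools. Under DA, school $t$ never admits a marginalized student, while $r$ is on average almost entirely marginalized.

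The gain also survives any further ex-ante improvement. The marginalized students rank $t$ first, so they keep at least $z_r$ units of it. The $2L$ residents must remain within $\{t,t',r\}$, so they keep at least $z_r$ units of $r$. Thus $g_r\ge z_r-\mathbb ET\ge(1-o(1))V$ even for some adjustments that cannot be improved further.

### 4.3 Marginalized Students and Segregation

We now combine the bounds and the constructions. We use the estimate
$$\psi(\lambda)\le\tfrac12\lambda^2+\tfrac29\lambda^3\qquad(0\le\lambda\le1),\tag{5}$$
which follows from the power series and $e-5/2<2/9$.

**Theorem 1** (The Reach of Ex-Ante Adjustments). *For every $V>1$, and with $o(1)$ referring to $V\to\infty$:*

*(i) For arbitrary lotteries, $\operatorname{Mix}(\mathrm{all};V)=1/2$.*

*(ii) For independent lotteries,*
$$(2-o(1))\frac{\ln V}V\le\operatorname{Mix}(\mathrm{independent};V)\le\frac{2\ln V+2}V .$$
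*Ordinary lotteries already attain $(1/4-o(1))\ln V/V$.*

*(iii) For pure lotteries,*
$$\frac{1-o(1)}{32\pi V}\le\operatorname{Mix}(\mathrm{pure};V)\le\frac1{2V}.$$

*Proof.* Part (i) follows from Propositions 2 and 5.

For the upper bound in (ii), recall that $z_s\ge V$ implies $v_s\ge V$. By Proposition 1, the schools with $p_s<1/V$ gain at most $m/V$ in total. Let $R$ be the set of schools with $v_s\ge V$ and $p_s\ge1/V$. They gain at most $W=\sum_{s\in R}v_s$, and $|R|\le W/V$.

Put $\theta=\ln V/V\le1/e$ and apply (2) with $\lambda=2\theta$. This gives $2\theta W\le\theta W+m\psi(2\theta)$. By (5) and the bound $(\ln V)^2/V\le4/e^2$,
$$\frac Wm\le2\theta+\frac{16}9\theta^2\le2\theta+\frac1V .$$
Adding the two contributions proves the upper bound.

Proposition 7(b) gives the lower bound $(2\gamma(1-1/K)-o(1))\ln V/V$, and Proposition 7(a) gives $(\gamma/4-o(1))\ln V/V$. Let $\gamma\to1$ and $K\to\infty$.

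The upper bound in (iii) follows from Propositions 1 and 4. For the lower bound, apply Proposition 6 with the least $k$ for which $z_r\ge V$. Then $k\sim8\pi V^2$ and $g_r/m\ge V/(4k)$. ∎

For instance, under a pure lottery at most $0.5\%$ of advantaged students can be added to the schools that average 100 or more marginalized students. Under any independent lottery the figure is below $11.3\%$.

**Theorem 2** (The Approximate Preservation of Composition). *Let $a=m/n>1$. Every ex-ante adjustment satisfies*
$$\tau\le\frac{\sqrt{\ln a}+2}{\sqrt a}\ \text{ under an independent lottery,}\qquad\tau\le\sqrt{\frac2a}\ \text{ under a pure lottery.}$$
*Both rates are optimal. Whenever $n\ge9$ and $a$ exceeds an absolute constant, there are problems with these values of $m$ and $n$ in which an adjustment attains $\tau\ge\frac1{17}\sqrt{\ln a/a}$ under an ordinary lottery, and $\tau\ge1/(40\sqrt a)$ under a pure lottery.*

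*Proof.* Consider an independent lottery. By Proposition 1, the null school and the schools with $p_s<a^{-1/2}$ gain at most $m/\sqrt a$ in total. Apply (2) to the set $R$ of remaining schools, with $\lambda=\sqrt{\ln a/a}<1$. Since $|R|\ln\sqrt a\le m\lambda^2/2$, inequality (5) gives
$$\frac1m\sum_{s\in R}v_s\le\lambda+\frac29\lambda^2\le\lambda+\frac1{\sqrt a}.$$
This proves the first bound.

Under a pure lottery, take any $V>0$. The schools with $v_s<V$ gain at most $nV$. The others gain at most $m/(2V)$, by Propositions 1 and 4. Choosing $V=\sqrt{a/2}$ proves the second bound.

For the first lower bound, apply Proposition 7(a) with $\gamma=1/2$ and $V=\frac12\sqrt{a\ln a}$. The resulting problem has nine schools, $(8+o(1))a\le9a$ advantaged students, and a gain of at least $\sqrt{a\ln a}$. Take $\lfloor n/9\rfloor\ge n/17$ disjoint copies.

For the second, take $\lfloor n/4\rfloor\ge n/7$ disjoint copies of the problem in Proposition 6 with $k=\lfloor a\rfloor$, and note that $7\sqrt{8\pi}<40$.

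In both cases, reach the required $m$ and $n$ by adding advantaged students who rank the null school first and schools that nobody lists. ∎

For correlated lotteries, the same copying argument applied to Proposition 5 gives turnover $1/2-o(1)$ when $n$ and $a$ are both large. This completes Table 2.

So far we have measured expected enrollments. A district that implements an adjustment also chooses how students' assignments are correlated, and segregation is measured in the realized matching. This freedom does not help. For a matching $\mu$, the *dissimilarity index* is
$$D(\mu)=\frac12\sum_{s\in\bar S}\left|\frac{|\mu_s^{-1}\cap Y|}{|Y|}-\frac{|\mu_s^{-1}\cap Z|}{|Z|}\right|,$$
where $\mu_s^{-1}$ is the set of students assigned to $s$.

**Corollary 1.** *Suppose that the lottery is independent, each group contains at least a fraction $\alpha>0$ of the students, and $u=|I|/n>1$. Every random matching $\mu'$ that implements an ex-ante adjustment satisfies*
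$$\mathbb ED(\mu')\ge\mathbb ED(\mathtt{DA})-\frac5\alpha\cdot\frac{\sqrt{\ln u}+2}{\sqrt u}.$$

*Proof.* Put $\Delta=\sqrt{n|I|}\,(\sqrt{\ln u}+2)$. By Theorem 2, the mean vectors of advantaged enrollment under DA and $\mu'$ are within $2\Delta$ in $\ell^1$. If $m\le n$, this bound is immediate. By Proposition 3 and the Cauchy–Schwarz inequality,
$$\sum_{s\in\bar S}\mathbb E|N_s-\mathbb EN_s|\le\sqrt{(n+1)m}\le\Delta .$$
So the expected $\ell^1$ distance between DA's realized vector and the mean vector under $\mu'$ is at most $3\Delta$.

The same holds for total enrollment. Indeed, after rescaling scores so that they encode the order between groups, we may treat all of $I$ as advantaged. By subtraction, the corresponding distance for marginalized enrollment is at most $6\Delta$.

The index is convex in the two enrollment vectors. Hence $\mathbb ED(\mu')$ is at least the index of the mean vectors under $\mu'$. By the triangle inequality, that index is at least
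$$\mathbb ED(\mathtt{DA})-\frac12\Big(\frac{3\Delta}{|Y|}+\frac{6\Delta}{|Z|}\Big)\ge\mathbb ED(\mathtt{DA})-\frac{5\Delta}{\alpha|I|}.\qquad∎$$

## 5. Conclusion

The exact preservation of school composition depends on improving DA after the lottery is drawn. Before the draw, advantaged and marginalized students can trade, and a fully segregated school can become mixed without worsening anyone's odds. With independent draws and large schools, however, these trades affect a vanishing fraction of enrollment. The conclusion of Ortega et al. (2025), that integration requires more than efficiency adjustments, therefore extends to ex-ante adjustments in such districts.

Our results take reported preferences as given and compare lotteries by stochastic dominance. They do not cover improvements tailored to known cardinal utilities. We have also left open the best constants in Theorem 2, and in Theorem 1 for ordinary and pure lotteries.

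## References

Abdulkadiroğlu, A. and T. Sönmez (2003), "School choice: A mechanism design approach." *American Economic Review*, 93, 729–747.

Ashlagi, I. and P. Shi (2014), "Improving community cohesion in school choice via correlated-lottery implementation." *Operations Research*, 62, 1247–1264.

Aziz, H., P. Biró, G. Csáji, and T. Demeulemeester (2026), "Smart lotteries in school choice: Ex-ante Pareto-improvement with ex-post stability." arXiv:2602.10679.

Basteck, C. and L. Ehlers (2026), "Strategy-proof and minimally wasteful random assignment." arXiv:2608.27261.

Bennett, G. (1962), "Probability inequalities for the sum of independent random variables." *Journal of the American Statistical Association*, 57, 33–45.

Bogomolnaia, A. and H. Moulin (2001), "A new solution to the random assignment problem." *Journal of Economic Theory*, 100, 295–328.

Che, Y.-K. and F. Kojima (2010), "Asymptotic equivalence of probabilistic serial and random priority mechanisms." *Econometrica*, 78, 1625–1672.

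Crawford, V. P. (1991), "Comparative statics in matching markets." *Journal of Economic Theory*, 54, 389–400.

Erdil, A. (2014), "Strategy-proof stochastic assignment." *Journal of Economic Theory*, 151, 146–162.

Ergin, H. (2002), "Efficient resource allocation on the basis of priorities." *Econometrica*, 70, 2489–2497.

Feller, W. (1968), *An Introduction to Probability Theory and Its Applications*, Volume I, third edition. Wiley.

Gale, D. and L. S. Shapley (1962), "College admissions and the stability of marriage." *American Mathematical Monthly*, 69, 9–15.

Gale, D. and M. Sotomayor (1985), "Some remarks on the stable matching problem." *Discrete Applied Mathematics*, 11, 223–232.

Kesten, O. (2010), "School choice with consent." *Quarterly Journal of Economics*, 125, 1297–1348.

Kesten, O. and M. U. Ünver (2015), "A theory of school-choice lotteries." *Theoretical Economics*, 10, 543–595.

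Ortega, J., G. Ziegler, R. P. Arribillaga, and G. Zhao (2025), "What Pareto-efficiency adjustments cannot fix." arXiv:2506.11660.

Schwartz, J. and K. Song (2021), "The law of large numbers for large stable matchings." arXiv:2101.00399.

Vijaykumar, S. (2021), "Stability and efficiency of random serial dictatorship." arXiv:2110.07024.
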